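\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\F}{\mathrm F}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\Rad}{\mathfrak R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{Multilayer Networks with Invariant Subspace and Dependent Edges:\\ Entrywise Estimation and Inference at the Computational Threshold}
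\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invariant subspace of $m$ networks on $n$ vertices with edge density $\rho$ can be estimated in polynomial time once $m^{1/2}n\rho$ exceeds a logarithmic factor. The known guarantees rely on independent edges, which confine the bias of the sum of squared adjacency matrices to its diagonal. We show that independence is unnecessary. Suppose only that each fixed weighted edge count obeys Bernstein's inequality. This allows unknown dependence within and across layers, and such dependence can make the hollowed sum of squares identically zero. When the number of layers and the number of edges per layer grow polynomially, we give a polynomial-time estimator that satisfies a two-to-infinity norm bound and recovers communities exactly under the same signal condition, up to logarithms. We determine the minimax Frobenius rate up to a logarithm, and the minimax entrywise rate for sparse layers. Both contain a bias that no estimator can correct and that does not decrease with $m$. Under local dependence we also prove an entrywise central limit theorem, with a consistent covariance estimator and a test for equality of membership profiles. The main tool is a symmetrization inequality for nonnegative random vectors that requires no independence.
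\end{abstract}

\section{Introduction}

\subsection{Background}

A multilayer network is a list of adjacency matrices $A_1,\dots,A_m$ on the same $n$ vertices. The common subspace independent edge (COSIE) model \cite{arroyo} postulates that $\E A_t=UB_tU\T$, where the orthonormal matrix $U$ is shared and the small matrices $B_t$ are arbitrary. Its main attraction is that layers too sparse to be analyzed alone can be pooled. If edge probabilities are of order $\rho$, one layer is informative only when $n\rho$ is large, whereas $m$ layers need only a large value of $m^{1/2}n\rho$. Lei and Lin \cite{leilin} obtained this gain from the matrix $\sum_tA_t^2$ with its diagonal deleted. Xie \cite{xie} refined the diagonal correction and proved entrywise perturbation bounds, exact community recovery, and a central limit theorem for the rows. Lei, Zhang and Zhu \cite{lzz} gave low-degree evidence that polynomial-time methods fail below this scale.

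These results assume independent edges. Yet very sparse layers typically come from short time windows, where independence is hard to believe. A meeting creates a clique, a contact lasts for several windows, and a person takes part in one telephone call at a time. The sum of squares is highly sensitive to such effects. With $P_t=\E A_t$,
\[
\Big(\E\sum_tA_t^2-\sum_tP_t^2\Big)_{ik}=\sum_{t,j}\cov(A_{tij},A_{tjk}).
\]
Under independence this bias is diagonal. If a fixed fraction of the edges arrive in randomly placed triangles, the off-diagonal bias is of order $m\rho$, while the entries of $\sum_tP_t^2$ are of order $mn\rho^2$. The bias then dominates whenever $n\rho\ll1$, regardless of $m$. We ask whether the gain from pooling, and the entrywise theory built on it, survive when the edges are dependent in an unknown way.

\subsection{Overview}

We keep the mean structure of the COSIE model and replace independence by one condition: every fixed linear function of the edges satisfies Bernstein's inequality, with a variance inflation factor $\kappa$. No dependency graph, mixing order or parametric form is assumed. We make three contributions.
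\begin{itemize}
\item We give a polynomial-time estimator with a two-to-infinity norm guarantee when $m^{1/2}n\rho\gtrsim\kappa(\log n)^{3/2}$, provided $m$ and $n^2\rho/\kappa$ grow polynomially (Theorem \ref{thm:main}). It recovers communities exactly. The model class contains networks on which the estimators of \cite{leilin,xie} see only the zero matrix (Proposition \ref{prop:hardcore}).
\item We identify the statistical price of dependence. For bounded $\kappa$, the minimax Frobenius error is $(mn\rho)^{-1/2}+(n^2\rho)^{-1}$ up to a logarithm (Theorem \ref{thm:lower}). The second term comes from a failure of identifiability, so no bias correction removes it.
\item Under local dependence, we prove an entrywise central limit theorem and construct a chi-squared test for membership profiles (Theorem \ref{thm:clt}). For bounded $\kappa$, the only new condition on $m,n,\rho$ is that the unavoidable bias be smaller than the standard error.
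\end{itemize}
The key step is Lemma \ref{lem:transfer}. It bounds the supremum of a linear process in \emph{dependent} nonnegative data by the Rademacher complexity under \emph{independent} sampling. A convex relaxation therefore needs to be analyzed only in the independent case.

\subsection{Related work}

The closest work is \cite{xie}, whose questions we take up without its independence assumption. Agterberg \cite{agterberg} determines statistical and computational limits for common subspaces under independent sub-Gaussian noise, and Xie and Huang \cite{xiehuang} develop subspace inference for nonlinear links. Entrywise theory is available for matrices with independent sub-Gaussian rows that may be correlated internally \cite{afw,alp}. Sparse edges are not sub-Gaussian at the scale $\rho^{1/2}$, and our model need not have independent rows in any unfolding. Specific forms of dependence have been studied for block models, including autoregressive edges \cite{jly,wxy} and superimposed triangles in one graph \cite{pmc}. We know of no earlier guarantee at the scale $m^{1/2}n\rho\approx1$ that allows unspecified dependence both within and across layers.

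Several of our ingredients are borrowed. The semidefinite relaxation and its analysis under independent sampling adapt the tensor completion method of Barak and Moitra \cite{bm}, which builds on \cite{cgl}. Diakonikolas, Hopkins, Pensia and Tiegel \cite{dhpt} introduced the idea of carrying such certificates to dependent data by a comparison theorem, in their case Talagrand's theorem for sub-Gaussian processes. Lemma \ref{lem:transfer} supplies a comparison for sparse data. It is related in spirit to the selector process theorem \cite{pp}, and its proof resembles halving arguments in online learning \cite{littlestone}. Our refinement step is a regularized orthogonal iteration, as in \cite{ksx,jllx}. The lower bound uses an errors-in-variables ambiguity of the kind studied in \cite{reiersol}.

\subsection{Paper organization}

Section \ref{sec:model} describes the model and the estimator. Section \ref{sec:main} states the results and outlines their proofs, and Section \ref{sec:disc} discusses limitations. The appendices contain the full proofs.

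\subsection{Notations}

We write $\|\cdot\|_2$, $\|\cdot\|_\F$ and $\|\cdot\|_{2\to\infty}$ for the spectral (or Euclidean) norm, the Frobenius norm and the largest row norm. The symbol $\sgn(H)$ denotes the orthogonal polar factor of $H$. For a list $a=(a_i)$ of numbers, vectors or matrices, $|a|_1$, $|a|_2$ and $|a|_\infty$ denote the \emph{mean}, the \emph{root mean square} and the maximum of the norms $\|a_i\|_\F$. An $n\times d$ matrix is regarded as the list of its rows. The map $\clip_L$ projects each member of a list onto the Euclidean ball of radius $L$.

A bound holds with high probability (w.h.p.) if, for each fixed $c'>0$, it fails with probability $O(n^{-c'})$. Constants $C,c>0$ may depend on $c'$ and on the fixed parameters $d,\mu,\alpha$ below. We always take $n$ sufficiently large.

\section{Model Setup and Methodology}\label{sec:model}

\subsection{Multilayer networks with dependent edges}

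The matrices $A_t$ are symmetric with nonnegative entries, which may be indicators, counts or weights. As in \cite{xie}, the diagonal is included. A \emph{cell} is a triple $e=(t,i,j)$ with $i\le j$. Put $E_t=A_t-P_t$. The parameters $m$, $\rho\in(0,1]$ and $\kappa\ge1$ may depend on $n$, and we write $N=mn^2\rho$.

\begin{assumption}[Invariant subspace]\label{as:mean}
We have $P_t=UB_tU\T$, where $U\in\R^{n\times d}$ has orthonormal columns, and $P_{tij}\le\rho$. For a constant $\mu\ge1$, the matrices $X=\sqrt n\,U$ and $C_t=B_t/(n\rho)$ satisfy
\[
\|X\|_{2\to\infty}\le\mu,\qquad\max_t\|C_t\|_\F\le\mu,\qquad\lambda_d\Big(\frac1m\sum_tC_t^2\Big)\ge\frac1\mu .
\]
\end{assumption}

\begin{assumption}[Bernstein condition]\label{as:bern}
For every deterministic array $\theta$ on the cells with $\max_e|\theta_e|\le1/\kappa$,
\[
\log\E\exp\Big(\sum_e\theta_eE_e\Big)\le\kappa\rho\sum_e\theta_e^2 .
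\]
\end{assumption}

Assumption \ref{as:mean} allows individual layers to be rank deficient, and their average may carry no community signal. Independent Bernoulli edges satisfy Assumption \ref{as:bern} with $\kappa=1$. The next two propositions show what else it covers.

\begin{proposition}\label{prop:events}
Let $A$ be a function of independent variables $\xi_g\sim\mathrm{Bernoulli}(p_g)$. Suppose that changing $\xi_g$ affects only the cells in a fixed set $S_g$, each by at most one. If $|S_g|\le\kappa$ for all $g$ and $\sum_{g:e\in S_g}p_g\le\rho$ for all $e$, then Assumption \ref{as:bern} holds. Moreover, $\sum_f|\cov(A_e,A_f)|\le\kappa\rho$ for every cell $e$.
\end{proposition}

The sets $S_g$ are arbitrary and unknown. For example, a triangle that lasts for $r$ layers is one event with $|S_g|=3r$, and an edge is present when at least one event covers it. Dependence may also be repulsive.

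\begin{proposition}\label{prop:hardcore}
Suppose $(m+2n)\rho\le1/4$. For every symmetric array $P$ with entries in $[0,\rho]$, there is a binary network with mean $P$ that satisfies Assumption \ref{as:bern} with $\kappa=40$, in which every $A_t^2$ is diagonal and $\langle A_s,A_t\rangle=0$ for all $s\ne t$.
\end{proposition}

In this network each vertex has at most one partner per layer, and no pair meets twice. The Gram matrix of every unfolding of the data is diagonal. Methods that use only its off-diagonal part therefore return an answer that does not depend on the data. These include bias-adjusted spectral clustering \cite{leilin}, heteroskedastic PCA \cite{zcw}, and the bias-corrected joint spectral embedding (BCJSE) of \cite{xie}.

\subsection{Convex embedding and refinement}

Let $\cK$ be the set of arrays $T_{tij}=\langle w_t,v_{ij}\rangle$, indexed by $[m]\times[n]^2$, where $w_t$ and $v_{ij}$ are vectors of norm at most one such that
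\begin{equation}\label{eq:swap}
\langle v_{ij},v_{i'j'}\rangle=\langle v_{ii'},v_{jj'}\rangle\qquad\text{for all }i,j,i',j'.
\end{equation}
These are linear constraints on a Gram matrix of order $m+n^2$. Thus $\cK$ is a symmetric convex subset of $[-1,1]^{mn^2}$, and projection onto it is a semidefinite program. The program is bounded and strictly feasible, so it can be solved to any prescribed accuracy in polynomial time.

\begin{algo}\label{alg}
Set $L=2d^2\mu^3$ and $R=\lceil5/\alpha\rceil+3$, with $\alpha$ as in Assumption \ref{as:size} below.
\begin{enumerate}
\item Find $\widehat P\in L\rho\,\cK$ minimizing $\sum_t\|A_t-\widehat P_t\|_\F^2$ up to additive error $\rho$.
\item Let $\widehat U_0$ hold the top $d$ left singular vectors of $[\widehat P_1,\dots,\widehat P_m]$. Set $V=\clip_L(\sqrt n\,\widehat U_0)$.
\item Repeat $R$ times:
\[
\widehat C_t=\clip_L\Big(\frac{V\T A_tV}{n^2\rho}\Big),\qquad Y=\clip_L\Big(\frac1{mn\rho}\sum_tA_tV\widehat C_t\Big),\qquad V\leftarrow\sqrt n\,Y(Y\T Y)^{-1/2}.
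\]
Here $\widehat C_t$ is clipped in Frobenius norm and $Y$ is clipped row by row.
\item Return $\widehat U=V/\sqrt n$.
\end{enumerate}
\end{algo}

The algorithm uses neither $\kappa$ nor any description of the dependence. An upper bound on $\rho$ of the right order suffices, after adjusting $\mu$.

\section{Main Results}\label{sec:main}

\subsection{Entrywise perturbation bound}

\begin{assumption}[Signal strength]\label{as:size}
For a constant $\alpha\in(0,1]$ and a sufficiently large constant $C_0=C_0(d,\mu,\alpha)$,
\[
n^\alpha\le m\le n^{1/\alpha},\qquad n^2\rho\ge\kappa n^\alpha,\qquad m^{1/2}n\rho\ge C_0\,\kappa(\log n)^{3/2}.
\]
\end{assumption}

The average degree $n\rho$ of a layer may tend to zero polynomially. Define
\[
\eps=\Big(\frac{\kappa\log n}{mn\rho}+\frac{\kappa\log n}{n^2\rho}\Big)^{1/2}=\Big\{\frac{\kappa(m+n)\log n}{N}\Big\}^{1/2}.
\]
Assumption \ref{as:size} implies $2\eps\le n^{-\alpha/5}$.

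\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:mean}--\ref{as:size} hold. Let $\widehat U$ be the output of Algorithm \ref{alg} and $W=\sgn(\widehat U\T U)$. Then, w.h.p.,
\[
\|\widehat UW-U\|_{2\to\infty}\le\frac{C\eps}{\sqrt n},\qquad\|\widehat UW-U\|_\F\le C\Big\{\Big(\frac{\kappa}{mn\rho}\Big)^{1/2}+\frac{\kappa\log n}{n^2\rho}\Big\}.
\]
\end{theorem}

\begin{corollary}[Exact recovery]\label{cor:exact}
Suppose $P_{tij}=\rho\,\Pi_t(z_i,z_j)$ for labels $z_i\in[d]$, with all communities of size $\Theta(n)$. Suppose $\Pi_t\in[0,1]^{d\times d}$ and $\lambda_d(m^{-1}\sum_t\Pi_t^2)=\Omega(1)$. Under Assumptions \ref{as:bern} and \ref{as:size}, w.h.p., two vertices share a community if and only if their rows of $\widehat U$ are within distance $(2n)^{-1/2}$.
\end{corollary}

Indeed, Assumption \ref{as:mean} holds with $U$ the normalized membership matrix, whose distinct rows are at least $(2/n)^{1/2}$ apart.

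Independent edges are a special case of our model. For them, the low-degree conjecture implies hardness when $m^{1/2}n\rho\le\frac12(\log n)^{-1.4}$ \cite{lzz}. Under that conjecture, dependence with bounded $\kappa$ thus moves the computational threshold by at most a logarithmic factor. Table \ref{tab} compares the guarantees. For bounded $\kappa$ and $m\le n$, our entrywise bound has only the second of the two terms in the bound of \cite{xie}.

\begin{table}[t]
\centering\small
\caption{Guarantees for sparse multilayer networks. The last row takes $\kappa=O(1)$ and also assumes polynomial growth of $m$ and $n^2\rho$.}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Method&Edges&$m^{1/2}n\rho$&Bound on $\sqrt n\,\|\widehat UW-U\|_{2\to\infty}$\\\hline
Hollowed squares \cite{leilin}&independent&$\gtrsim(\log n)^{1/2}$&none given\\\hline
BCJSE \cite{xie}&independent&$\gg\log n$&$\frac{\log n}{m^{1/2}n\rho}+(\frac{\log n}{mn\rho})^{1/2}$\\\hline
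Algorithm \ref{alg}&Assumption \ref{as:bern}&$\gtrsim(\log n)^{3/2}$&$(\frac{\log n}{mn\rho})^{1/2}+(\frac{\log n}{n^2\rho})^{1/2}$\\\hline
\end{tabular}
\end{table}

The theorem also covers a single dependent network with $n\rho\ge\kappa n^\alpha$. Repeating it $r=\lceil n^\alpha\rceil$ times gives a multilayer network with parameter $r\kappa$, for which $\eps^2\le2\kappa\log n/(n\rho)$.

\subsection{A bias that cannot be corrected}

Each bound in Theorem \ref{thm:main} has a term that does not decrease with $m$. Under independence, the bias correction of \cite{xie} makes such terms negligible. Under dependence this is impossible.

\begin{theorem}\label{thm:lower}
There are absolute constants $\mu,\kappa,c$ with the following property. Let $m,n$ be large, with $4\mid n$, $mn\rho\ge\log n$ and $n^2\rho\ge1$. Fix any estimator $\widehat U$ and any one of the inequalities
\begin{align}
\min_W\|\widehat UW-U\|_\F&\ge c\Big\{\frac1{(mn\rho)^{1/2}}+\frac1{n^2\rho}\Big\},\label{eq:lowF}\\
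\min_W\sqrt n\,\|\widehat UW-U\|_{2\to\infty}&\ge c\Big[\Big(\frac{\log n}{mn\rho}\Big)^{1/2}+\frac1{\{n^2\rho(1+n\rho)\}^{1/2}}\Big],\label{eq:lowE}\\
\min_W\sqrt n\,\|e_1\T(\widehat UW-U)\|_2&\ge\frac c{n^2\rho},\label{eq:low1}
\end{align}
where $W$ is orthogonal. Then the inequality holds with probability at least $1/3$ in some binary model with $d=2$ and independent layers that satisfies Assumptions \ref{as:mean} and \ref{as:bern}. For \eqref{eq:lowF} and \eqref{eq:low1}, the model can also be chosen to satisfy Assumption \ref{as:local} below.
\end{theorem}

For bounded $\kappa$, the Frobenius bound of Theorem \ref{thm:main} is therefore optimal up to a factor $\log n$ in its second term. The entrywise bound is optimal up to a constant when $m\le n$, and up to $(\log n)^{1/2}$ when $n\rho\le1$.

\subsection{Entrywise limit theorem}

For inference we ask that the dependence be local in time and summable within a layer. Its pattern remains unknown.

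\begin{assumption}[Local dependence]\label{as:local}
For a known $q\ge0$, any two sets of layers whose index sets are more than $q$ apart are independent. For every cell $e$, we have $\sum_f|\cov(A_e,A_f)|\le\kappa\rho$, where $f$ ranges over the cells in the layer of $e$. Finally, $\kappa+q=n^{o(1)}$.
\end{assumption}

We add one cross-fitted step. Let $I_1=\{1,\dots,\lfloor m/2\rfloor\}$ and $I_2=\{\lfloor m/2\rfloor+q+1,\dots,m\}$. In this subsection, sums run over $I_1\cup I_2$. Let $\widehat U_1$ be the output of Algorithm \ref{alg} on the layers in $I_2$, and $\widehat U_2$ its output on $I_1$. Replace $\widehat U_2$ by $\widehat U_2\sgn(\widehat U_2\T\widehat U_1)$. For $t\in I_h$, put $\widehat U_{(t)}=\widehat U_h$ and define
\[
\widehat B_t=\widehat U_{(t)}\T A_t\widehat U_{(t)},\qquad Y=\sum_tA_t\widehat U_{(t)}\widehat B_t,\qquad\widetilde U=Y(Y\T Y)^{-1/2}.
\]
Fix $a=e_i$ or $a=e_i-e_{i'}$. Let $\Gamma$ be the covariance matrix of $(\sum_tB_t^2)^{-1}\sum_tB_tU\T E_ta$. We estimate it by
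\[
\widehat\Gamma=\Big(\sum_t\widehat B_t^2\Big)^{-1}\Big(\sum_{|s-t|\le q}\widehat\psi_s\widehat\psi_t\T\Big)\Big(\sum_t\widehat B_t^2\Big)^{-1},\qquad\widehat\psi_t=\widehat B_t\big(\widehat U_{(t)}\T A_t-\widehat B_t\widehat U_{(t)}\T\big)a .
\]

\begin{theorem}\label{thm:clt}
Suppose Assumptions \ref{as:bern} and \ref{as:local} hold, and that Assumptions \ref{as:mean} and \ref{as:size} hold for each of $I_1,I_2$ with the same $U$. Suppose also that $\lambda_d(\Gamma)=\Omega(1/N)$ and $\kappa^2m=o(n^3\rho)$. With $W=\sgn(\widetilde U\T U)$,
\[
\Gamma^{-1/2}(\widetilde UW-U)\T a\overset{\mathcal L}\to\mathrm N_d(0,I_d),\qquad\Gamma^{-1/2}W\T\widehat\Gamma W\Gamma^{-1/2}\overset{\P}\to I_d .
\]
Consequently, the statistic $a\T\widetilde U\widehat\Gamma^{-1}\widetilde U\T a$
\begin{enumerate}
\item[(a)] converges in law to $\chi^2_d$ if $U\T a=0$;
\item[(b)] converges in law to $\chi^2_d(\|\nu\|_2^2)$ if $\Gamma^{-1/2}U\T a\to\nu$;
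\item[(c)] tends to infinity in probability if $\|U\T a\|_2\gg(\kappa/N)^{1/2}$.
\end{enumerate}
\end{theorem}

In a mixed membership model with a well-conditioned profile matrix $Z$, we have $U=Z(Z\T Z)^{-1/2}$. The choice $a=e_i-e_{i'}$ then tests whether two vertices have the same profile. The test detects differences much larger than $\{\kappa/(mn\rho)\}^{1/2}$. For independent edges and $n\rho\le1$, the test in \cite{xie} is shown to detect differences much larger than $(m^{1/2}n\rho)^{-1}$, under the further condition $m^{1/2}(n\rho)^2\gg(\log n)^{3/2}$.

Our restriction on $m$ has no counterpart in \cite{xie}, but it cannot be dropped. If $m\gg n^3\rho$, then \eqref{eq:low1} shows that no estimator has row error $O_p(N^{-1/2})$ throughout the model class.

\subsection{Proof architecture}

For $\mathcal T\subset[-1,1]^M$, define
\[
\Rad_k(\mathcal T)=\E\sup_{T\in\mathcal T}\frac1k\sum_{r=1}^k\sigma_rT(c_r),
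\]
where the coordinates $c_r\in[M]$ and the signs $\sigma_r$ are independent and uniform.

\begin{lemma}[Symmetrization without independence]\label{lem:transfer}
Let $A$ be any random vector in $[0,\infty)^M$, let $P\in[0,\rho]^M$, and put $N=M\rho$. For every nonempty $\mathcal T\subset[-1,1]^M$, every integer $k\ge1$ and every $\eta>0$,
\[
\P\Big[\sup_{T\in\mathcal T}\langle T,A-P\rangle>2\{\Rad_k(\mathcal T)+\eta\}N\Big]\le2(4M)^k\sup_{h\in[-1,1]^M}\P\big(\langle h,A-P\rangle>\eta N\big).
\]
\end{lemma}

Under Assumption \ref{as:bern}, the right side is small once $N\gg\kappa k\log n$. The next lemma shows which $k$ is needed for our relaxation.

\begin{lemma}\label{lem:rad}
If $m\le n^{1/\alpha}$ and $n(m\log n)^{1/2}\le k\le mn^{1-\alpha/3}$, then
\[
\Rad_k(\cK)^2\le\frac{m+C_\alpha\,n(m\log n)^{1/2}}k .
\]
\end{lemma}

Together, these lemmas show that Steps 1 and 2 of Algorithm \ref{alg} produce a good initial subspace.

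Entrywise bounds are usually proved by leave-one-out arguments, which are unavailable here. We track instead the sets of vertices and layers whose errors exceed a constant multiple of $\eps$. A vertex remains in this set only if unusually many of its edges involve such vertices or layers. A union bound over all sets shows that each iteration multiplies the exceptional fraction by at most $2\eps$. The set is thus empty after a bounded number of iterations.

\section{Discussion}\label{sec:disc}

Pooling sparse layers does not require independent edges. It requires concentration of fixed edge counts and an estimator that does not rely on the form of the bias. Lemma \ref{lem:transfer} makes no reference to networks, so it also applies to other convex programs for sparse count data.

Several points remain open. Our signal condition exceeds the estimation condition of \cite{xie} by a factor $(\log n)^{1/2}$, and our entrywise argument needs $\eps$ to be polynomially small. The logarithmic gaps between Theorems \ref{thm:main} and \ref{thm:lower} are not closed. For binary networks, we do not know the best dependence on a growing $\kappa$. The limit theorem needs Assumption \ref{as:local}, which the estimation results do not. Finally, the semidefinite program is large and we report no numerical experiments. A fast method with the same guarantee would be valuable.

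\appendix

\section{Preliminary Results}\label{app:prelim}

From now on, inner products of arrays run over all of $[m]\times[n]^2$. Merging the coefficients of $(t,i,j)$ and $(t,j,i)$ in Assumption \ref{as:bern} gives
\begin{equation}\label{eq:mgf}
\log\E e^{\langle\Theta,E\rangle}\le2\kappa\rho\|\Theta\|_\F^2\qquad\text{if }\|\Theta\|_{\max}\le1/(2\kappa).
\end{equation}
Hence $\operatorname{var}\langle\Theta,E\rangle\le4\kappa\rho\|\Theta\|_\F^2$ for every $\Theta$. By Chernoff's bound, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:tail}
|\langle\Theta,E\rangle|\le C\big\{(\kappa\rho u)^{1/2}\|\Theta\|_\F+\kappa u\|\Theta\|_{\max}\big\}.
\end{equation}
Write $E(a,b,c)=N^{-1}\sum_{t,i,j}E_{tij}a_ib_jc_t$. Define $A(a,b,c)$ in the same way, and identify sets with their indicators. Let $x_j$ be the $j$th row of $X$.

\begin{lemma}\label{lem:good}
Under Assumptions \ref{as:mean}--\ref{as:size}, the following hold w.h.p.
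\begin{enumerate}
\item[(a)] For all $i$ and $t$, $A(\{i\},[n],[m])\le3/n$ and $A([n],[n],\{t\})\le3/m$.
\item[(b)] For all $a,b\in\R^n$ and $c\in\R^m$,
\[
|E(a,b,c)|\le C\big(\eps|a|_2|b|_2|c|_2+\eps^2|a|_\infty|b|_\infty|c|_\infty\big).
\]
\item[(c)] If one of $S,S'\subset[n]$ and $T\subset[m]$ is the whole index set, and the other two have densities $\beta$ and $\beta'$, then $A(S,S',T)\le2\beta\beta'+C\eps^2(\beta+\beta')$.
\item[(d)] The list $f_i=(mn\rho)^{-1}\sum_{t,j}E_{tij}\,x_j\otimes C_t$ satisfies $|f|_\infty\le C\eps$ and $|f|_2\le C(\kappa n/N)^{1/2}$. Also, $\max_t\|X\T E_tX\|_\F\le C\eps n^2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, the sum of $A$ over a fixed set of $s$ triples is at most $2\rho s+C\kappa u$ with probability at least $1-2e^{-u}$. Taking $u=C\log n$ gives (a). For (c), take $u$ to be $C\log n$ times the total size of the two unrestricted sets, and apply a union bound over these sets.

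For (b), scale the three vectors to have maximum norm one and round their entries toward zero to multiples of $n^{-2}$. By (a), this changes the form by at most $Cn^{-2}\le C\eps^2$. Now apply \eqref{eq:tail} to all rounded triples with $u=C(m+n)\log n$.

The two maximum bounds in (d) follow from \eqref{eq:tail} with $u=C\log n$. For the remaining bound, let $g\in\R^n$ be one coordinate of the list $f$, and put $s^2=\kappa n/N$. Then $n^{-1}\sum_ia_ig_i=E(a,b,c)$ for fixed bounded $b,c$. The convex body $\{a:|a|_2\le s,\ |a|_\infty\le1\}$ has a $1/2$-net of size $5^n$ in its own norm. By \eqref{eq:tail} with $u=3n$, the form is at most $Cs^2$ on this body. If $|g|_2\ge s$, the vector $a=sg/|g|_2$ lies in the body because $|g|_\infty\le1$. Hence $|g|_2\le Cs$.
\end{proof}

\begin{lemma}\label{lem:align}
Let $D\in\R^{n\times d}$, and suppose $\omega=\|X\T D\|_2/n+|D|_2^2$ is sufficiently small. If $\widehat U$ is an orthonormal basis of the column space of $X+D$, then
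\[
\sqrt n\,\widehat U\sgn(\widehat U\T U)=(X+D)\{I_d+O(\omega)\}.
\]
\end{lemma}

\begin{proof}
Put $V=X+D$ and $\Pi=V(V\T V)^{-1}V\T$. The left side equals $\Pi X(X\T\Pi X/n)^{-1/2}$. Both $V\T V/n$ and $V\T X/n$ equal $I_d+O(\omega)$.
\end{proof}

\section{Analysis of the Convex Embedding}

\subsection{Proof of Lemma \ref{lem:transfer}}

Write $\Rad=\Rad_k(\mathcal T)$. The supremum over $\mathcal T$ is an increasing limit of suprema over finite subsets, whose complexities are at most $\Rad$. We may therefore assume that $\mathcal T$ is finite. Let $\widehat T=\widehat T(A)$ be a maximizer of $\langle T,A-P\rangle$. Let $\mathcal E_0$ be the event on the left side of the lemma, and let $p$ be the supremum of probabilities on the right. Suppose, for a contradiction, that $\P(\mathcal E_0)>2(4M)^kp$.

\medskip\noindent\textbf{Brackets are wide.} Let $\mathcal E\subset\mathcal E_0$ be any event with $\P(\mathcal E)>2p$. For each coordinate $c$, define the deterministic numbers
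\begin{align*}
h(c)&=\max\big\{s:\P(\widehat T(c)\ge s\mid\mathcal E)\ge1/(4M)\big\},\\
l(c)&=\min\big\{s:\P(\widehat T(c)\le s\mid\mathcal E)\ge1/(4M)\big\}.
\end{align*}
By a union bound, $l\le\widehat T\le h$ holds in all coordinates with conditional probability at least $1/2$. In particular, $l\le h$. Since $\P(\mathcal E)/2>p$, some outcome in $\mathcal E$ satisfies both $l\le\widehat T\le h$ and $\langle h,A-P\rangle\le\eta N$. At that outcome, the nonnegativity of $A$ and $P$ gives
\[
2(\Rad+\eta)N<\langle\widehat T,A-P\rangle\le\langle h,A\rangle-\langle l,P\rangle\le\eta N+\rho\sum_c\{h(c)-l(c)\}.
\]
Therefore
\begin{equation}\label{eq:wide}
\frac1M\sum_c\{h(c)-l(c)\}\ge2\Rad+\eta .
\end{equation}

\medskip\noindent\textbf{Wide brackets fit random signs.} Draw $(c_r,\sigma_r)_{r\le k}$ on a separate probability space. For each realization, define decreasing events as follows. Let $l_r,h_r$ be the bracket of $\mathcal E_{r-1}$, and set
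\[
\mathcal E_r=\begin{cases}\mathcal E_{r-1}\cap\{\widehat T(c_r)\ge h_r(c_r)\},&\sigma_r=1,\\ \mathcal E_{r-1}\cap\{\widehat T(c_r)\le l_r(c_r)\},&\sigma_r=-1.\end{cases}
\]
Then $\P(\mathcal E_r)\ge(4M)^{-r}\P(\mathcal E_0)>2p$ for all $r\le k$. Thus \eqref{eq:wide} applies at every step, and $\mathcal E_k$ is nonempty. Any value $T$ taken by $\widehat T$ on $\mathcal E_k$ satisfies
\[
\sum_r\sigma_rT(c_r)\ge\sum_r\sigma_r\frac{h_r(c_r)+l_r(c_r)}2+\sum_r\frac{h_r(c_r)-l_r(c_r)}2 .
\]
The bracket $(l_r,h_r)$ depends only on the first $r-1$ draws. Hence the first sum on the right has mean zero, and the second has mean at least $k(\Rad+\eta/2)$. This gives $\Rad\ge\Rad+\eta/2$, a contradiction.\qed

\subsection{Proof of Lemma \ref{lem:rad}}

Write $c_r=(t_r,i_r,j_r)$, and define
\[
Z_t=\sum_{r:t_r=t}\sigma_re_{i_r}e_{j_r}\T,\qquad K=\sum_{r\ne r':\,t_r=t_{r'}}\sigma_r\sigma_{r'}(e_{i_r}e_{j_r}\T)\otimes(e_{i_{r'}}e_{j_{r'}}\T).
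\]
For $T\in\cK$, the Cauchy--Schwarz inequality and \eqref{eq:swap} give
\[
\Big\{\sum_r\sigma_rT(c_r)\Big\}^2\le m\sum_t\Big\|\sum_{r:t_r=t}\sigma_rv_{i_rj_r}\Big\|_2^2\le m\Big(k+\sum_{u,u'\in[n]^2}K_{uu'}\langle v_u,v_{u'}\rangle\Big)\le m(k+n^2\|K\|_2).
\]
Thus $k^2\Rad_k(\cK)^2\le mk+mn^2\,\E\|K\|_2$.

Let $Z'$ be an independent copy of $Z$. Splitting the indices $r$ at random into two parts and applying Jensen's inequality yields $\E\|K\|_2\le4\E\|\sum_tZ_t\otimes Z_t'\|_2$. Multiplying each $Z_t$ by an independent sign does not change the joint law. The matrix Rademacher series bound \cite[Theorem 4.1.1]{tropp} therefore gives
\[
\E\|K\|_2\le C(\log n)^{1/2}\,\E\Big\|\sum_tZ_tZ_t\T\otimes Z_t'(Z_t')\T\Big\|_2^{1/2}.
\]
Here we used that the row and column variance terms have the same law.

Let $d_{ti}$ count the samples in row $i$ of $Z_t$, and define $d'_{ti}$ for $Z'$ likewise. Each row or column count is binomial with mean $k/(mn)\le n^{-\alpha/3}$. With probability $1-O(k^{-2})$, all these counts are therefore at most a constant $b=b(\alpha)$. On this event, Cauchy--Schwarz gives $Z_tZ_t\T\preceq b\diag(d_{t1},\dots,d_{tn})$, and similarly for $Z'$. The norm in the last display is then at most $b^2\max_{i,i'}\sum_td_{ti}d'_{ti'}$.

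With probability $1-O(k^{-2})$, we also have $\sum_td'_{ti'}\le2k/n$ for all $i'$. Condition on a $Z'$ with these properties. Then $\sum_td_{ti}d'_{ti'}$ is a sum of $k$ independent terms in $[0,b]$, with total mean at most $2k^2/(mn^2)$. Since $k^2/(mn^2)\ge\log n$, Chernoff's bound shows that the maximum over $i,i'$ is at most $Ck^2/(mn^2)$ with probability $1-O(k^{-2})$. On the exceptional events, the square root of the norm is at most $k^2$. Hence $\E\|K\|_2\le Ck(\log n)^{1/2}/(m^{1/2}n)$, which proves the lemma.\qed

\subsection{The initial subspace}

\begin{lemma}\label{lem:init}
Under Assumptions \ref{as:mean}--\ref{as:size}, w.h.p., the matrix $V$ from Step 2 satisfies
\begin{equation}\label{eq:inv}
\|V\|_2\le\sqrt n,\qquad|V|_\infty\le3\mu L,\qquad|V-XO|_2\le\frac1{12\mu^3}\quad\text{for some orthogonal }O.
\end{equation}
\end{lemma}

\begin{proof}
The set $\cK$ contains every array $(c_tu_iu_j)$ with $|c|_\infty,|u|_\infty\le1$, as one sees by taking $w_t=c_t$ and $v_{ij}=u_iu_j$. Expand $XC_tX\T$ in the columns of $X$ and use
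\[
\tfrac12(uv\T+vu\T)=\tfrac14(u+v)(u+v)\T-\tfrac14(u-v)(u-v)\T .
\]
This shows that $P\in L\rho\,\cK$. Since $\widehat P$ is a near minimizer and $\cK$ is symmetric,
\[
\|\widehat P-P\|_\F^2\le2\langle E,\widehat P-P\rangle+\rho\le4L\rho\sup_{T\in\cK}\langle T,E\rangle+\rho .
\]
Fix a small constant $\eta>0$. By Lemma \ref{lem:rad}, $\Rad_k(\cK)\le\eta$ for $k=\lceil C_\eta\{m+n(m\log n)^{1/2}\}\rceil$. This $k$ is in the permitted range because $m\ge n^\alpha$. By \eqref{eq:mgf}, every fixed $h\in[-1,1]^{mn^2}$ satisfies
\[
\P(\langle h,E\rangle>\eta N)\le\exp\{-\eta^2N/(8\kappa)\}.
\]
For large $C_0$, Assumption \ref{as:size} gives $\eta^2N/(8\kappa)\ge2k\log(4mn^2)$. Lemma \ref{lem:transfer} now shows that $\sup_{T\in\cK}\langle T,E\rangle\le4\eta N$ w.h.p. Thus $\|\widehat P-P\|_\F^2\le17L\eta\rho N$.

The matrix $[P_1,\dots,P_m]$ has rank $d$, and its $d$th singular value is at least $(\rho N/\mu)^{1/2}$. Wedin's theorem gives $\|\widehat U_0-UO\|_\F\le C(\mu L\eta)^{1/2}$ for some orthogonal $O$. Clipping increases neither the spectral norm nor the distance of any row to the corresponding row of $XO$. Choosing $\eta$ small proves \eqref{eq:inv}.
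\end{proof}

\section{Proof of the Entrywise Perturbation Bound (Theorem \ref{thm:main})}

We argue deterministically on the events of Lemmas \ref{lem:good} and \ref{lem:init}. Consider one iteration whose input $V$ satisfies \eqref{eq:inv}, and call its output $V^+$. Put
\begin{gather*}
D=V-XO,\qquad H=X\T V/n,\qquad G=\frac1m\sum_tC_t^2,\qquad\Delta_t=\widehat C_t-H\T C_tH,\\
F_t=\frac{V\T E_tV}{n^2\rho},\qquad Q=\frac1{mn\rho}\sum_tE_tV\widehat C_t,\qquad J=\frac1m\sum_tC_tH\widehat C_t .
\end{gather*}
Then $\|H\|_2\le1$ and $\|H-O\|_2\le|D|_2$. The updates are $\widehat C_t=\clip_L(H\T C_tH+F_t)$ and $Y=\clip_L(XJ+Q)$. We apply Lemma \ref{lem:good}(b) to lists of vectors or matrices one coordinate at a time.

\medskip\noindent\textbf{Step 1: the average error.} Since $\|H\T C_tH\|_\F\le L$, we have $\|\Delta_t\|_\F\le\min(\|F_t\|_\F,2L)$. With $\bar F=\clip_{2L}(F)$, Lemma \ref{lem:good}(b) gives
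\[
|\bar F|_2^2\le\frac1m\sum_t\langle\bar F_t,F_t\rangle\le C(\eps|\bar F|_2+\eps^2).
\]
Hence $|\Delta|_2\le C\eps$. It follows that $\|J-GO\|_2\le3\mu^2|D|_2+\mu|\Delta|_2\le1/(2\mu)$. The singular values of $J$ therefore lie in $[1/(2\mu),2\mu^2]$, and $|XJ|_\infty\le L$. Consequently,
\[
Y=XJ+Q',\qquad\|Q'_i\|_2\le\min(\|Q_i\|_2,2L).
\]
Testing $Q$ against $\clip_{2L}(Q)$ in the same way gives $|Q'|_2\le C\eps$. Thus $(Y\T Y/n)^{-1/2}=(J\T J)^{-1/2}+O(\eps)$, and this matrix has norm at most $3\mu$. With $D^+=V^+-X\sgn(J)$, we obtain
\begin{equation}\label{eq:next}
\|D_i^+\|_2\le C(\eps+\|Q_i'\|_2),\qquad|D^+|_2\le C\eps .
\end{equation}
In particular, \eqref{eq:inv} holds at every iteration.

\medskip\noindent\textbf{Step 2: most rows are accurate.} Define the second-order terms
\[
F_t^{(2)}=\frac{D\T E_tV+O\T X\T E_tD}{n^2\rho},\qquad Q^{(2)}=\frac1{mn\rho}\sum_tE_t(D\widehat C_t+XO\Delta_t).
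\]
The $i$th row of $Q-Q^{(2)}$ is a bounded linear function of $f_i$. By Lemma \ref{lem:good}(d),
\begin{equation}\label{eq:split}
\|F_t\|_\F\le C\eps+\|F_t^{(2)}\|_\F,\qquad\|Q_i\|_2\le C\|f_i\|_\F+\|Q_i^{(2)}\|_2\le C\eps+\|Q_i^{(2)}\|_2 .
\end{equation}
In the second iteration, $|D|_2$ and $|\Delta|_2$ are at most $C\eps$, while $|D|_\infty$ and $|\Delta|_\infty$ are bounded. Testing $Q^{(2)}$ against the signs of its entries in Lemma \ref{lem:good}(b) gives $|Q^{(2)}|_1\le C\eps^2$. By Markov's inequality and \eqref{eq:next}, $\|D_i^+\|_2\le C\eps$ outside a set of density at most $\eps$.

\medskip\noindent\textbf{Step 3: the exceptional set shrinks.} Suppose that $\|D_j\|_2\le b\eps$ outside a set $S$ of density $\beta\le\eps$, where $b\ge1$. Using $|E_{tij}|\le A_{tij}+\rho$ and Lemma \ref{lem:good}(a), we get
\[
\|F_t^{(2)}\|_\F\le Cb\eps+Cm\,A(S,[n],\{t\}).
\]
Let $T$ be the set of layers with $m\,A(S,[n],\{t\})>C_1\eps$, and let $\beta'$ be its density. Summing over $T$ and applying Lemma \ref{lem:good}(c) gives
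\[
C_1\eps\beta'\le2\beta\beta'+C\eps^2(\beta+\beta').
\]
For a large constant $C_1$, this forces $\beta'\le\eps\beta$. By \eqref{eq:split}, $\|\Delta_t\|_\F\le Cb\eps$ outside $T$. In the same way,
\[
\|Q_i^{(2)}\|_2\le Cb\eps+Cn\,A(\{i\},S,[m])+Cn\,A(\{i\},[n],T).
\]
Apply Lemma \ref{lem:good}(c) twice more. The vertices with $n\,A(\{i\},S,[m])>C_1\eps$ have density at most $\eps\beta$. Those with $n\,A(\{i\},[n],T)>C_1\eps$ have density at most $\eps\beta'$. Hence $\|D_i^+\|_2\le Cb\eps$ outside a set of density at most $2\eps\beta$.

After iteration $r\ge2$, the exceptional density is thus at most $(2\eps)^{r-1}$. For $r=R-1$ this is less than $1/n$, so the exceptional set is empty. Since $R$ is constant, the input to the last iteration satisfies $|D|_\infty\le C\eps$.

\medskip\noindent\textbf{Step 4: conclusion.} In the last iteration, Step 3 with $S=\varnothing$ shows that $|\Delta|_\infty$, $|Q^{(2)}|_\infty$ and $|Q|_\infty$ are at most $C\eps$. Testing $Q^{(2)}$ against itself in Lemma \ref{lem:good}(b) gives
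\[
|Q^{(2)}|_2^2\le C(\eps^2|Q^{(2)}|_2+\eps^4).
\]
By \eqref{eq:split} and Lemma \ref{lem:good}(d), $|Q|_2\le C\{(\kappa n/N)^{1/2}+\eps^2\}$. The output spans the column space of $X+Q'J^{-1}$. Lemma \ref{lem:align} now yields both assertions, because $\kappa n\log n/N\le(\kappa n/N)^{1/2}$.\qed

\section{Proof of the Lower Bounds (Theorem \ref{thm:lower})}

Let $S$ be a union of pairs $\{2l-1,2l\}$ with $|S|=s\le n/2$. For $\vartheta\in(0,1]$, put $y_i=1+\vartheta1_S(i)$ and $z_i=(-1)^iy_i$. Consider the means
\begin{equation}\label{eq:family}
P_{tij}=\frac\rho2\Big(1+\frac{c_tz_iz_j}8\Big),\qquad|c_t|\le1 .
\end{equation}
Their invariant subspace has the orthonormal basis $U_S=[\mathbf 1/\sqrt n,\ z/\|z\|_2]$. Assumption \ref{as:mean} holds with an absolute $\mu$ whenever $m^{-1}\sum_tc_t^2\ge1/10$.

Row norms are unchanged by $W$, so it suffices to bound the error in estimating them. We have $n\|e_i\T U_S\|_2^2=1+y_i^2/|y|_2^2$. If $|S'|=|S|$ or $S'=\varnothing$, the $i$th row norms of $U_S$ and $U_{S'}$ therefore differ by at least $c\vartheta/\sqrt n$ for every $i\in S\triangle S'$.

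\medskip\noindent\textbf{The variance terms.} Take independent edges and $c_t=1$. The Kullback--Leibler divergence between two models with $|S|=|S'|=s$ is at most $Csmn\rho\vartheta^2$. Apply Fano's inequality to the $n/2$ single pairs, with $\vartheta^2=c\log n/(mn\rho)$. This gives the first term of \eqref{eq:lowE}. Next take $e^{cn}$ sets of size $n/2$ whose pairwise symmetric differences have size at least $cn$, which exist by the Gilbert--Varshamov bound. With $\vartheta^2=c/(mn\rho)$, Fano's inequality gives the first term of \eqref{eq:lowF}.

\medskip\noindent\textbf{The bias terms.} We construct one law for the data that is a mixture of admissible models in two ways. Set
\[
\delta=\tfrac1{10}(n^2\rho)^{-1/2},\qquad\eta=\min\{1,(sn\rho)^{-1/2}\},\qquad\vartheta=\delta\eta,\qquad b_{ij}=(y_iy_j-1)/\delta .
\]
Then $|b_{ij}|\le3\eta$, and $b_{ij}=0$ unless $i$ or $j$ lies in $S$. Independently for each layer, draw $Z$ uniformly from $[-1,1]$ and an independent uniform sign $\zeta$. Given these, draw the edges independently with probabilities
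\[
\Lambda_{ij}=\frac\rho2\Big\{1+\frac{(-1)^{i+j}}8(Z+b_{ij}\zeta)\Big\}\in[\rho/4,3\rho/4].
\]
Conditionally on $Z$, the mean has the form \eqref{eq:family} with subspace $U_\varnothing$ and $c_t=Z$.

Now condition instead on $w=Z-\frac\delta2\zeta(Z^2-1)$. For either value of $\zeta$, the map $Z\mapsto w$ is an increasing bijection of $[-1,1]$ with derivative $1-\delta\zeta Z$. Hence, for bounded $g$,
\[
\E\{(\zeta-\delta Z)g(w)\}=\frac14\sum_{\zeta=\pm1}\zeta\int_{-1}^1(1-\delta\zeta Z)g(w)\,dZ=\frac14\sum_{\zeta=\pm1}\zeta\int_{-1}^1g(w)\,dw=0 .
\]
So $\E(\zeta\mid w)=\delta\,\E(Z\mid w)$, and therefore $\E(Z+b_{ij}\zeta\mid w)=y_iy_j\E(Z\mid w)$. Conditionally on $w$, the mean has the form \eqref{eq:family} with subspace $U_S$ and $c_t=\E(Z\mid w)$. Since $|Z-w|\le\delta/2$, we have $|Z-c_t|\le\delta$.

Under either conditioning, the layers are independent and
\[
\|\Lambda-P_t\|_\F\le C\rho\{n\delta+(sn)^{1/2}\eta\}\le C\rho^{1/2}.
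\]
The Bernoulli moment bound given $\Lambda$, followed by Hoeffding's lemma for $\Lambda$, proves Assumption \ref{as:bern} with an absolute $\kappa$. If $s=n/2$, every entry of $\Lambda-P_t$ is $O(\rho^{1/2}/n)$. Distinct cells then have covariance $O(\rho/n^2)$, so Assumption \ref{as:local} holds with $q=0$.

With probability $1-O(e^{-cm})$, the average of $c_t^2$ is at least $1/10$ over each half of the layers, under both conditionings. Under the common law of the data, any estimator misses one of the two vectors of row norms by at least half their distance with probability at least $1/2$. By averaging, this happens with probability at least $1/3$ in some admissible conditional model. Taking $s=n/2$ with $1\in S$ gives \eqref{eq:low1} and the second term of \eqref{eq:lowF}. Taking $s=2$ gives the second term of \eqref{eq:lowE}. For each sum of two terms, use the construction for the larger one.\qed

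\section{Proof of the Entrywise Limit Theorem (Theorem \ref{thm:clt})}

Put $\tau=(mn\rho)^{-1/2}$ and $G=m^{-1}\sum_tC_t^2$, with sums over $I_1\cup I_2$. The quantities $\tau$, $\eps$ and $n\rho\eps^2$ are all $O(n^{-c})$. They remain polynomially small after multiplication by fixed powers of $\kappa$ and $q+1$.

Let $V_h=\sqrt n\,\widehat U_h\sgn(\widehat U_h\T U)$. By Theorem \ref{thm:main}, $|V_h-X|_\infty\le C\eps$ w.h.p. Replace $V_h$ by $X$ when this fails. The resulting $V_h$ depends only on the column space of $\widehat U_h$, so it is independent of the layers in $I_h$. The assertions are invariant under a common rotation of $\widehat U_1$ and $\widehat U_2$. We may thus write $\sqrt n\,\widehat U_h=V_hO_h$, where $O_1=I_d$ and $O_2=I_d+O(\eps)$.

For $t\in I_h$, put $H_h=X\T V_h/n$, $F_t=V_h\T E_tV_h/(n^2\rho)$ and $\widehat C_t=H_h\T C_tH_h+F_t$. By \eqref{eq:tail}, w.h.p., $\|F_t\|_\F\le C\eps$ and $\widehat C_t=C_t+O(\eps)$ for all $t$.

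\medskip\noindent\textbf{Linear expansion.} The matrix $Y$ is a positive multiple of $XJ+\sum_h(Q_h^0+Q_h^1+Q_h^2)O_h$, where $J=G+O(\eps)$ w.h.p., and
\[
Q_h^0=\tau^2\sum_{t\in I_h}E_tXC_t,\quad Q_h^1=\tau^2\sum_{t\in I_h}E_t(V_hH_h\T C_tH_h-XC_t),\quad Q_h^2=\tau^2\sum_{t\in I_h}E_tV_hF_t .
\]
Condition on $V_h$. The variance bound following \eqref{eq:mgf} gives, for every $j$,
\[
\E\|e_j\T Q_h^0\|_2^2\le C\kappa\tau^2,\qquad\E\|e_j\T Q_h^1\|_2^2\le C\kappa\eps^2\tau^2 .
\]
By the covariance condition in Assumption \ref{as:local}, $\|\E(e_j\T E_tV_hF_t)\|_2\le C\kappa/n$. Hence $e_j\T Q_h^2$ has mean $O\{\kappa/(n^2\rho)\}$. This is $o(\tau)$ because $\kappa^2m=o(n^3\rho)$.

Each summand $e_j\T E_tV_hF_t$ has second moment at most $C\kappa n\rho\eps^2$. To see this, split on the event $\|F_t\|_\F\le C\eps$. Its complement contributes negligibly by H\"older's inequality, since \eqref{eq:tail} bounds all fixed moments polynomially in $n$. By $q$-dependence, $e_j\T Q_h^2$ has variance at most $C(q+1)\kappa\eps^2\tau^2=o(\tau^2)$.

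It follows that $Y$ has the same column space as $X+D$, where
\[
D=Q^0G^{-1}+D',\qquad Q^0=Q_1^0+Q_2^0,
\]
and both $\|a\T D'\|_2$ and $|D'|_2$ are $o_p(\tau)$. Moreover, $|D|_2^2=O_p(\kappa\tau^2)$ and $\|X\T Q^0\|_2/n=O_p\{(\kappa/N)^{1/2}\}$. Both are $o_p(\tau)$. Lemma \ref{lem:align} gives
\begin{equation}\label{eq:expansion}
\sqrt n\,(\widetilde UW-U)\T a=\tau^2G^{-1}\sum_t\psi_t+o_p(\tau),\qquad\psi_t=C_tX\T E_ta .
\end{equation}
The leading term has covariance $n\Gamma$, and $c\tau^2I_d\preceq n\Gamma\preceq C\kappa\tau^2I_d$.

\medskip\noindent\textbf{Normality.} For $p\in\{3,4\}$, use $|x|^p\le C\lambda^{-p}(\cosh\lambda x-1)$ and \eqref{eq:mgf} with $\lambda=c\min\{(\kappa n\rho)^{-1/2},\kappa^{-1}\}$. This yields
\begin{equation}\label{eq:lyap}
\tau^p\sum_t\E\|\psi_t\|_2^p\le C\kappa^p(m^{1-p/2}+\tau^{p-2})=O(n^{-c}).
\end{equation}
A sum of centered $q$-dependent variables with total variance one is within Kolmogorov distance $C(q+1)^2$ times the sum of their third absolute moments from the standard normal law \cite[Theorem 2.6]{chenshao}. Together with \eqref{eq:expansion}, \eqref{eq:lyap} and the Cram\'er--Wold device, this proves the first assertion.

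\medskip\noindent\textbf{Covariance estimation.} The matrix $\tau^2\sum_{|s-t|\le q}\psi_s\psi_t\T$ has mean $\tau^2\cov(\sum_t\psi_t)$. Its entries have variance at most $C(q+1)^3\tau^4\sum_t\E\|\psi_t\|_2^4$, which is $o(1)$ by \eqref{eq:lyap}. For $t\in I_h$, the rescaled residual is
\[
\widetilde\psi_t=\frac{\widehat\psi_t}{\sqrt n\,\rho}=O_h\T\widehat C_t(V_h\T A_t-n\rho\,\widehat C_tV_h\T)a .
\]
Since $V_h\T P_t=n\rho H_h\T C_tX\T$, we have w.h.p.
\[
\|\widetilde\psi_t-\psi_t\|_2\le C\big\{\eps\|X\T E_ta\|_2+\|(V_h-X)\T E_ta\|_2+n\rho\eps\big\}.
\]
Hence $\tau^2\sum_t\|\widetilde\psi_t-\psi_t\|_2^2=O_p(\kappa\eps^2+n\rho\eps^2)$, while $\tau^2\sum_t\|\psi_t\|_2^2=O_p(\kappa)$. By Cauchy--Schwarz, replacing $\psi$ by $\widetilde\psi$ changes $\tau^2\sum_{|s-t|\le q}\psi_s\psi_t\T$ by $o_p(1)$.

Finally, $\sum_t\widehat B_t^2/(mn^2\rho^2)=G+O_p(\eps)$. Also $W=I_d+O_p(\eps)$, because $J=G+O_p(\eps)$ with $G$ positive definite and $|D|_2=O_p(\eps)$. Therefore $nW\T\widehat\Gamma W=n\Gamma+o_p(\tau^2)$, which is the second assertion. Statements (a)--(c) follow from Slutsky's theorem and $\|\Gamma\|_2\le C\kappa/N$.\qed

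\section{Proofs for the Examples}

We use the bound $\E e^{g-\E g}\le\exp(\E g^2)$, valid when $|g|\le1$.

\begin{proof}[Proof of Proposition \ref{prop:events}]
Reveal the variables $\xi_g$ one at a time. The Doob martingale of $\sum_e\theta_eA_e$ has increments $(\xi_g-p_g)\Delta_g$, where $\Delta_g$ is predictable and $|\Delta_g|\le\sum_{e\in S_g}|\theta_e|\le1$. The logarithm of the moment generating function is therefore at most
\[
\sum_gp_g\Big(\sum_{e\in S_g}|\theta_e|\Big)^2\le\kappa\sum_gp_g\sum_{e\in S_g}\theta_e^2\le\kappa\rho\sum_e\theta_e^2 .
\]
The martingales of $A_e$ and $A_f$ give $|\cov(A_e,A_f)|\le\sum_{g:e,f\in S_g}p_g$. Summing over $f$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hardcore}]
We use Mat\'ern's hard-core thinning \cite{matern}. For distinct cells, write $e\sim f$ if they lie in the same layer and share a vertex, or if they have the same vertex pair. A cell has at most $m+2n$ neighbors, and they are covered by three cliques.

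Let $\xi_e$ be independent Bernoulli variables with mean $p=2\rho$. The probability $s_e$ that $\xi_f=0$ for all $f\sim e$ is at least $1/2$. With independent $\omega_e\sim\mathrm{Bernoulli}\{P_e/(ps_e)\}$, put
\[
A_e=\xi_e\omega_e\prod_{f\sim e}(1-\xi_f).
\]
Then $\E A=P$, and no two neighboring cells are both present. This proves the claims about $A_t^2$ and $\langle A_s,A_t\rangle$.

Let $\Phi=\sum_e\theta_eE_e$ with $\max_e|\theta_e|\le1/40$. Switching $\xi_e$ on changes $A_e$ and removes at most three present neighbors. Reveal the pairs $(\xi_e,\xi_e\omega_e)$ in order. The martingale increment at $e$ has the form $g-\E(g\mid\text{past})$, where $g=0$ if $\xi_e=0$, $|g|\le1/10$, and
\[
g^2\le V_e:=4\Big\{\theta_e^2+\sum_{f\sim e}\theta_f^2\,\E(\xi_f\mid\text{past})\Big\}.
\]
Thus $\E\exp(2\Phi-4p\sum_eV_e)\le1$. Since $p(m+2n)\le1/2$ and $\E(\xi_f\mid\text{past})\le\xi_f+p$,
\[
4p\sum_eV_e\le24p\|\theta\|_2^2+8\sum_f\theta_f^2\xi_f .
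\]
Cauchy--Schwarz now gives $\E e^\Phi\le\{\E\exp(4p\sum_eV_e)\}^{1/2}\le\exp(20p\|\theta\|_2^2)$. This is Assumption \ref{as:bern} with $\kappa=40$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{afw} E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Ann. Statist.} 50 (2022).
\bibitem{agterberg} J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483 (2026).
\bibitem{alp} J. Agterberg, Z. Lubberts and C. E. Priebe. Entrywise estimation of singular vectors of low-rank matrices with heteroskedasticity and dependence. \emph{IEEE Trans. Inform. Theory} 68 (2022).
\bibitem{arroyo} J. Arroyo, A. Athreya, J. Cape, G. Chen, C. E. Priebe and J. T. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. \emph{J. Mach. Learn. Res.} 22 (2021).
\bibitem{bm} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT} (2016).
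\bibitem{chenshao} L. H. Y. Chen and Q.-M. Shao. Normal approximation under local dependence. \emph{Ann. Probab.} 32 (2004).
\bibitem{cgl} A. Coja-Oghlan, A. Goerdt and A. Lanka. Strong refutation heuristics for random $k$-SAT. \emph{Combin. Probab. Comput.} 16 (2007).
\bibitem{dhpt} I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. \emph{STOC} (2025).
\bibitem{jly} B. Jiang, J. Li and Q. Yao. Autoregressive networks. \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{jllx} B.-Y. Jing, T. Li, Z. Lyu and D. Xia. Community detection on mixture multilayer networks via regularized tensor decomposition. \emph{Ann. Statist.} 49 (2021).
\bibitem{ksx} Z. T. Ke, F. Shi and D. Xia. Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503 (2019).
\bibitem{leilin} J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{J. Amer. Statist. Assoc.} 118 (2023).
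\bibitem{lzz} J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. \emph{Ann. Statist.} 52 (2024); arXiv:2311.07773.
\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Mach. Learn.} 2 (1988).
\bibitem{matern} B. Mat\'ern. \emph{Spatial Variation}, 2nd ed. Springer (1986).
\bibitem{pp} J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Ann. of Math.} 199 (2024).
\bibitem{pmc} S. Paul, O. Milenkovic and Y. Chen. Higher-order spectral clustering under superimposed stochastic block models. \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{reiersol} O. Reiers{\o}l. Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18 (1950).
\bibitem{tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8 (2015).
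\bibitem{wxy} F. Wang, H. Xu and Y. Yu. Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156 (2026).
\bibitem{xie} F. Xie. Bias-corrected joint spectral embedding for multilayer networks with invariant subspace: entrywise eigenvector perturbation and inference. arXiv:2406.07849 (2024).
\bibitem{xiehuang} F. Xie and H.-H. Huang. Subspace inference for multilayer latent space networks: intrinsic geometry and one-step estimator. arXiv:2611.26985 (2026).
\bibitem{zcw} A. R. Zhang, T. T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50 (2022).
\end{thebibliography}

\end{document}
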